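# A Short Proof of the Error Bound for Noisy Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy tensor completion asks for a low-rank tensor to be estimated from a random sample of corrupted entries. Qiu, Zhou, Zhao and Xie bounded the error of least squares penalized by the tensor ring nuclear norm (TRNN). Their proof, like the standard proofs for matrices, splits the possible errors into shells and applies a concentration inequality for empirical processes on each shell. This paper gives a proof that needs neither step. Once a multiple of the TRNN is subtracted inside the relevant supremum, its mean is so small that Markov's inequality suffices. Symmetrization and contraction reduce to one short exchange argument, and a single estimate controls both the noise and the sampling. Beyond elementary linear algebra and probability, only the Golden–Thompson inequality is quoted. The resulting bound has explicit constants and holds for every sample size. It also removes the factor equal to the tensor order and the second term from the original bound.

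**Index Terms.** Tensor completion, tensor ring decomposition, nuclear norm, restricted strong convexity.

## I. Introduction

A tensor records data indexed by several variables, such as the position, color channel and time of a pixel in a video. When only some entries are observed, the others can be predicted if the tensor has low rank. The classical notions of rank are the CP and Tucker ranks [2]. The tensor ring (TR) rank [3] is attractive for completion because it controls the ranks of unfolding matrices that can be chosen nearly square. Yu et al. [4] took a weighted sum of the nuclear norms of these matrices, the TRNN, as a convex penalty. Huang et al. [5] proved exact recovery from noiseless entries under an incoherence condition.

For noisy entries, Qiu et al. [1] studied TRNN-penalized least squares with an entrywise constraint. Their main result, Theorem 1 of [1], bounds the error per entry without any incoherence assumption. Its proof follows Klopp's analysis of matrix completion [7], which simplified that of Negahban and Wainwright [6].

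The difficult step in these works is restricted strong convexity: an error of small nuclear norm cannot be small on the sample and large overall. It is proved by peeling, that is, by a union bound over shells, with symmetrization, contraction and a concentration inequality for suprema on each shell. The textbook treatment [8] and recent papers [9], [10] keep this scheme.

This paper makes three contributions.

1. We prove Theorem 1 of [1] without peeling, localization or a concentration inequality for suprema. No lemma of [1] is used, and no contraction principle or matrix Bernstein inequality is quoted.
2. The argument gives a restricted strong convexity inequality for all tensors at once, with no constraint set.
3. The resulting error bound is stronger than the original one and makes the dependence on the penalty parameter explicit.

Section II fixes the notation. Section III states the bound and compares the proof with earlier ones, and Section IV concludes. The complete proof is in Appendices A–C.

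## II. Notations and Preliminaries

### A. Notations

A tensor of order $K\ge2$ is a real function on $\Omega=[d_1]\times\cdots\times[d_K]$, and $D=|\Omega|$. Mode indices are read modulo $K$, and logarithms are natural.

| Notation | Description |
|---|---|
| $\Vert\mathbf A\Vert$, $\Vert\mathbf A\Vert_*$ | Spectral norm and nuclear norm of a matrix |
| $\Vert\mathcal E\Vert_F$, $\Vert\mathcal E\Vert_\infty$ | Frobenius norm and largest absolute entry |
| $\mathbb B$ | The cube of tensors with $\Vert\mathcal E\Vert_\infty\le1$ |
| $a\vee b$, $a\wedge b$, $a_+$ | Maximum, minimum, and $a\vee0$ |
| $\mathbf A\preceq\mathbf B$ | $\mathbf B-\mathbf A$ is positive semidefinite |
| $\varepsilon_1,\dots,\varepsilon_N$ | Independent uniform signs, independent of all other variables |

The Golden–Thompson inequality [11, Section IX.3] states that
$$\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$$
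for real symmetric matrices $\mathbf A,\mathbf B$ of the same size.

### B. Tensor Preliminaries

**Definition 1** (TR decomposition [3]). A tensor $\mathcal T$ has TR rank $[r_1,\dots,r_K]$, where the $r_k$ are positive integers, if there are $r_k\times r_{k+1}$ matrices $\mathbf G^{(k)}_i$ such that
$$\mathcal T(i_1,\dots,i_K)=\operatorname{tr}\big(\mathbf G^{(1)}_{i_1}\cdots\mathbf G^{(K)}_{i_K}\big).$$

**Definition 2** (Circular unfolding and TRNN [4]). Fix $s\in[K-1]$ and weights $\alpha_k\ge0$ with sum $1$. The $d_{1,k}\times d_{2,k}$ matrix $\mathbf T_{(k,s)}$ lists the entries of $\mathcal T$, with columns indexed by $(i_k,\dots,i_{k+s-1})$ and rows by the other indices. The TRNN is
$$\|\mathcal T\|_{\rm trnn}=\sum_{k=1}^K\alpha_k\|\mathbf T_{(k,s)}\|_*.$$

Let $k^*$ minimize $d_{1,k}\wedge d_{2,k}$. Write $\hat d\le\check d$ for the two sides of that unfolding, and put $\tilde d=\hat d+\check d\ge2$. These are $\hat d_{k^*}$, $\check d_{k^*}$ and $\tilde d_{k^*}$ in [1]. Since $x+D/x$ decreases on $(0,\sqrt D]$, for every $k$ we have
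$$d_{1,k}\wedge d_{2,k}\ge\hat d,\qquad d_{1,k}+d_{2,k}\le\tilde d,\qquad D=\hat d\,\check d\le\tilde d^2/4. \tag{1}$$
A nuclear norm lies between the largest absolute entry and the sum of the absolute entries, so
$$\|\mathcal E\|_\infty\le\|\mathbf E_{(k,s)}\|_*\le D\|\mathcal E\|_\infty. \tag{2}$$

**Definition 3** (Uniform sampling). The positions $\omega_1,\dots,\omega_N$ are independent and uniform on $\Omega$. The sampling operator is $\mathfrak X(\mathcal T)=(\mathcal T(\omega_n))_{n\in[N]}$.

## III. Noisy Tensor Completion via the Tensor Ring Nuclear Norm

We work under the two assumptions of [1].

**A1.** The unknown tensor $\mathcal T^*$ has TR rank $[r_1,\dots,r_K]$ and satisfies $\|\mathcal T^*\|_\infty\le\delta$.

**A2.** The noise variables $\xi_n$ are independent of each other and of the positions. They are centered, have unit variance, and are sub-exponential: $\mathbb E\exp(|\xi_n|/K_\xi)\le e$ for some $K_\xi\ge1$.

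The exponential is missing from the formula printed in A2 of [1]. The condition above is the one used in the proofs there and in [7]. As in those proofs, constants may depend on $K_\xi$.

### A. The Problem Formulation

The observations are $y_n=\mathcal T^*(\omega_n)+\sigma\xi_n$ for $n\in[N]$. For $\lambda>0$, the estimator is any
$$\hat{\mathcal T}\in\arg\min_{\|\mathcal T\|_\infty\le\delta}\ \tfrac12\|\mathbf y-\mathfrak X(\mathcal T)\|_2^2+\lambda\|\mathcal T\|_{\rm trnn}. \tag{3}$$
Throughout, we write
$$R_{tr}=\Big(\sum_{k=1}^K\alpha_k\sqrt{r_kr_{k+s}}\Big)^2\ge1,\qquad \mu=\sqrt{\frac{N\log\tilde d}{\hat d}}.$$

### B. Non-asymptotic Upper Bound

**Theorem 1.** *Assume A1 and A2. Let $N\ge1$ and $\lambda\ge28K_\xi\sigma\mu$. With probability at least $1-2/\tilde d$, every solution of (3) satisfies*
$$\frac{\|\hat{\mathcal T}-\mathcal T^*\|_F^2}{D}\le36\Big(\frac\lambda\mu\vee56\delta\Big)^2\,\frac{\check d\,R_{tr}\log\tilde d}{N}. \tag{4}$$

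The proof is in Appendix A. Substituting for $\lambda$ gives the main theorem of [1].

**Corollary 1** ([1, Theorem 1]). *Assume A1 and A2, and let $c_0\ge28K_\xi$. Take $\lambda=c_0\sigma\mu$, or more generally $28K_\xi\sigma\mu\le\lambda\le c_0(\sigma\vee\delta)\mu$. Put $c_1=36(c_0\vee56)^2$. With probability at least $1-3/\tilde d$,*
$$\frac{\|\hat{\mathcal T}-\mathcal T^*\|_F^2}{D}\le c_1\max\Big\{(\delta^2\vee\sigma^2)\frac{K\check d\,R_{tr}\log\tilde d}{N},\ \delta^2\sqrt{\frac{\log\tilde d}{N}}\Big\}. \tag{5}$$

By (4), the factor $K$ and the second term of the maximum can both be deleted.

**Remark 1** (The range of $\lambda$). The statement in [1] prints only the lower bound $\lambda\ge c_0\sigma\mu$. Theorem 1 covers all such $\lambda$. However, $c_1$ in (5) must then be allowed to depend on the ratio $\lambda/(\sigma\mu)$, in agreement with the term $\lambda^2$ in Lemma 5 of [1].

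To see this, let $\tilde d>3$ and $\delta=\sigma=1$, let all entries of $\mathcal T^*$ equal $1$, and let the noise consist of uniform signs. By (2), the objective at $\mathcal T$ exceeds its value at $0$ by at least $(\lambda-2N)\|\mathcal T\|_\infty$. For $\lambda>2N$ we get $\hat{\mathcal T}=0$. The left side of (5) is then $1$, while the maximum on the right tends to $0$ as $N\to\infty$.

### C. Comparisons with Previous Work

We first compare the proof with existing proofs of this bound and its matrix case.

1. The proof in [1] uses eight lemmas (Lemmas 2 and 4–10). They compute the dual norm of the TRNN, obtain separate tail and expectation bounds from a matrix Bernstein inequality, and prove restricted strong convexity on a constraint set. That last step follows [7] and uses peeling, Massart's inequality, symmetrization and contraction. Two of the lemmas assume $N\ge2\hat d\log^3\tilde d$. Here the probabilistic part consists of one exponential moment, one exchange argument and Markov's inequality.
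2. For matrices, the second term of (5) is already known to be removable. Liu and Weng [9], following [8, Chapter 10], do this by peeling over both the entrywise norm and the nuclear norm. Here the term never arises. For sub-Gaussian noise and sufficiently many samples, [9] also removes the logarithm by means of sharper matrix concentration. We do not attempt that refinement.
3. Convexity can replace peeling by localization at a single radius, as in van de Geer's work on the $\ell_1$ penalty [12]. That route still uses a concentration theorem for suprema, in addition to symmetrization and contraction.

Several ingredients of our proof come from earlier work.

1. The exponential moment in Lemma 1 is obtained by the method of Ahlswede and Winter [13], which Gross [14] and Recht [15] applied to matrix completion. See [16] for sub-exponential summands.
2. Lemma 2 merges the usual symmetrization and contraction steps [17]. Replacing one summand at a time, with an arbitrary function inside the supremum, follows Meir and Zhang [18]. Madrid Padilla and Chatterjee [19] carry a penalty through both steps in their analysis of quantile trend filtering. Offset Rademacher complexities [20] are a related device.
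3. Lemma 4 is the standard decomposition of Recht, Fazel and Parrilo [21]. Its use together with the optimality of the estimator is as in [6], [7], [1]. The normalization $\|\mathcal E\|_\infty=1$ also appears in [7].

To our knowledge, the new step is the proof of Lemma 3. The mean of the penalized supremum is smaller, by a factor of order $\tilde d$, than the penalty of any tensor on the boundary of $\mathbb B$. Markov's inequality therefore gives the required probability, and the penalty absorbs the remainder.

## IV. Conclusions

The error bound for noisy tensor ring completion follows from a bound on the mean of a penalized supremum. This one estimate handles both the noise and the sampling, and it gives a stronger result than the original shell-by-shell argument. The ring structure enters only through the ranks of the unfoldings, so the proof applies to any convex combination of nuclear norms of unfoldings.

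## Appendix A: Proof of Theorem 1

We state four lemmas and then combine them. Put
$$\theta=\frac{\log\tilde d}{\mu}=\sqrt{\frac{\hat d\log\tilde d}{N}},\qquad q_x(\mathcal E)=\frac14\Big(\frac{\|\mathcal E\|_F^2}{D}-\mathcal E(x)^2\Big)\quad(x\in\Omega).$$
The first lemma bounds a penalized linear process.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be centered, independent of each other and of the positions, with $\mathbb E[\zeta_n^2e^{\theta|\zeta_n|}]\le4$. Then*
$$\mathbb E\max_{\mathcal E\in\mathbb B}\Big\{\sum_n\zeta_n\mathcal E(\omega_n)-6\mu\|\mathcal E\|_{\rm trnn}\Big\}\le\frac{\mu}{\tilde d}.$$

The second compares the quadratic process with a linear one.

**Lemma 2.** *For every continuous $h:\mathbb B\to\mathbb R$,*
$$\mathbb E\max_{\mathcal E\in\mathbb B}\Big\{h(\mathcal E)+\sum_nq_{\omega_n}(\mathcal E)\Big\}\le\mathbb E\max_{\mathcal E\in\mathbb B}\Big\{h(\mathcal E)+\sum_n\varepsilon_n\mathcal E(\omega_n)\Big\}.$$

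Together they give the noise bound and restricted strong convexity.

**Lemma 3.** *Let $N\ge\hat d\log\tilde d$. With probability at least $1-2/\tilde d$, every tensor $\mathcal E$ satisfies*
$$\sum_n\xi_n\mathcal E(\omega_n)\le14K_\xi\mu\|\mathcal E\|_{\rm trnn}, \tag{6}$$
$$\frac ND\|\mathcal E\|_F^2\le\|\mathfrak X(\mathcal E)\|_2^2+28\mu\|\mathcal E\|_\infty\|\mathcal E\|_{\rm trnn}. \tag{7}$$

The last lemma is deterministic.

**Lemma 4.** *For every tensor $\mathcal E$,*
$$\|\mathcal T^*\|_{\rm trnn}-\|\mathcal T^*+\mathcal E\|_{\rm trnn}\le3\sqrt{R_{tr}}\,\|\mathcal E\|_F-\|\mathcal E\|_{\rm trnn}.$$

*Proof of Theorem 1.* Let $\mathcal E=\hat{\mathcal T}-\mathcal T^*$, so that $\|\mathcal E\|_\infty\le2\delta$. If $N<\hat d\log\tilde d$, the right side of (4) is at least $4\delta^2$ and there is nothing to prove.

Otherwise, work on the event of Lemma 3. Compare the objective in (3) at $\hat{\mathcal T}$ and at $\mathcal T^*$:
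$$\tfrac12\|\mathfrak X(\mathcal E)\|_2^2\le\sigma\sum_n\xi_n\mathcal E(\omega_n)+\lambda\big(\|\mathcal T^*\|_{\rm trnn}-\|\hat{\mathcal T}\|_{\rm trnn}\big).$$
By (6), the noise term is at most $\frac\lambda2\|\mathcal E\|_{\rm trnn}$. Lemma 4 then gives
$$\|\mathfrak X(\mathcal E)\|_2^2+\lambda\|\mathcal E\|_{\rm trnn}\le6\lambda\sqrt{R_{tr}}\,\|\mathcal E\|_F.$$
Multiply this by $1\vee(56\delta\mu/\lambda)$ and use (7):
$$\frac ND\|\mathcal E\|_F^2\le\|\mathfrak X(\mathcal E)\|_2^2+56\delta\mu\|\mathcal E\|_{\rm trnn}\le6(\lambda\vee56\delta\mu)\sqrt{R_{tr}}\,\|\mathcal E\|_F.$$
If $\mathcal E\ne0$, divide by $\|\mathcal E\|_F$ and square. Since $D\mu^2/N^2=\check d\log\tilde d/N$, we obtain (4). ∎

## Appendix B: Proof of Lemmas 1 and 2

### A. Proof of Lemma 1

Fix $k$. Let $\mathbf X_n$ be the $(k,s)$ unfolding of the indicator tensor of $\omega_n$, and put
$$\mathbf W_k=\sum_n\zeta_n\mathbf X_n,\qquad\mathbf H_n=\begin{pmatrix}0&\mathbf X_n\\ \mathbf X_n^\top&0\end{pmatrix},\qquad\mathbf S_n=\theta\sum_{j\le n}\zeta_j\mathbf H_j.$$
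Then $\|\mathbf H_n\|=1$, and (1) gives $\mathbb E\mathbf H_n^2=\operatorname{diag}(\mathbf I/d_{1,k},\mathbf I/d_{2,k})\preceq\mathbf I/\hat d$. Apply Taylor's bound $e^x\le1+x+\frac12x^2e^{|x|}$ to the eigenvalues of $\theta\zeta_n\mathbf H_n$ and take expectations:
$$\mathbb Ee^{\theta\zeta_n\mathbf H_n}\preceq\mathbf I+2\theta^2\,\mathbb E\mathbf H_n^2\preceq e^{2\theta^2/\hat d}\,\mathbf I.$$
By Golden–Thompson and independence,
$$\mathbb E\operatorname{tr}e^{\mathbf S_n}\le\operatorname{tr}\big(\mathbb Ee^{\mathbf S_{n-1}}\,\mathbb Ee^{\theta\zeta_n\mathbf H_n}\big)\le e^{2\theta^2/\hat d}\,\mathbb E\operatorname{tr}e^{\mathbf S_{n-1}}.$$
The largest eigenvalue of $\mathbf S_N$ is $\theta\|\mathbf W_k\|$, and $\operatorname{tr}e^{\mathbf S_0}\le\tilde d$ by (1). Hence $\mathbb Ee^{\theta\|\mathbf W_k\|}\le\tilde d\,e^{2N\theta^2/\hat d}=\tilde d^3$. Since $x_+\le e^{\theta x}/\theta$ and $e^{\theta\mu}=\tilde d$,
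$$\mathbb E\big(\|\mathbf W_k\|-6\mu\big)_+\le\frac{1}{\theta\tilde d^3}=\frac{\mu}{\tilde d^3\log\tilde d}. \tag{8}$$

For each $k$ we have $\sum_n\zeta_n\mathcal E(\omega_n)=\langle\mathbf W_k,\mathbf E_{(k,s)}\rangle\le\|\mathbf W_k\|\,\|\mathbf E_{(k,s)}\|_*$. Average with the weights $\alpha_k$ and use (2). For $\mathcal E\in\mathbb B$, this gives
$$\sum_n\zeta_n\mathcal E(\omega_n)-6\mu\|\mathcal E\|_{\rm trnn}\le D\sum_k\alpha_k\big(\|\mathbf W_k\|-6\mu\big)_+.$$
By (1) and (8), the mean of the right side is at most $\mu/(4\tilde d\log\tilde d)\le\mu/\tilde d$. ∎

### B. Proof of Lemma 2

First let $N=1$ and write $\omega=\omega_1$. For each $x\in\Omega$, fix a maximizer $\mathcal A_x$ of $h+q_x$ on $\mathbb B$. Let $\omega'$ be an independent copy of $\omega$, and put $\mathcal A=\mathcal A_\omega$ and $\mathcal A'=\mathcal A_{\omega'}$.

The tensor $\mathcal A'$ has the same law as $\mathcal A$ and is independent of $\omega$. Thus $\mathbb Eh(\mathcal A)=\mathbb Eh(\mathcal A')$ and $\mathbb E\|\mathcal A\|_F^2/D=\mathbb E[\mathcal A'(\omega)^2]$. The left side of the lemma therefore equals
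$$\mathbb E\Big[\frac{h(\mathcal A)+h(\mathcal A')}2+\frac{\mathcal A'(\omega)^2-\mathcal A(\omega)^2}4\Big].$$
Because $a^2-b^2\le2|a-b|$ on $[-1,1]$, this is at most
$$\frac12\,\mathbb E\Big[h(\mathcal A)+h(\mathcal A')+|\mathcal A'(\omega)-\mathcal A(\omega)|\Big].$$
Label the two tensors $\mathcal A^+$ and $\mathcal A^-$ so that $\mathcal A^+(\omega)\ge\mathcal A^-(\omega)$. The last bracket is
$$\big[h(\mathcal A^+)+\mathcal A^+(\omega)\big]+\big[h(\mathcal A^-)-\mathcal A^-(\omega)\big]\le\sum_{\varepsilon=\pm1}\max_{\mathcal E\in\mathbb B}\{h(\mathcal E)+\varepsilon\mathcal E(\omega)\}.$$
This proves the case $N=1$.

For general $N$, replace $q_{\omega_n}(\mathcal E)$ by $\varepsilon_n\mathcal E(\omega_n)$ for $n=1,\dots,N$ in turn. At step $n$, condition on $(\omega_j,\varepsilon_j)_{j\ne n}$ and absorb the other summands into $h$. By the case $N=1$, no replacement decreases the expected maximum. ∎

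## Appendix C: Proof of Lemmas 3 and 4

### A. Proof of Lemma 3

Here $\theta\le1$, so Lemma 1 applies to $\zeta_n=\varepsilon_n$. It also applies to $\zeta_n=\xi_n/(2K_\xi)$, because then $\zeta_n^2e^{|\zeta_n|}\le e^{2|\zeta_n|}=e^{|\xi_n|/K_\xi}$.

Let $\phi$ be either of the two functions
$$\phi_1(\mathcal E)=\frac1{2K_\xi}\sum_n\xi_n\mathcal E(\omega_n),\qquad\phi_2(\mathcal E)=\sum_nq_{\omega_n}(\mathcal E),$$
and put
$$Z=\max_{\mathcal E\in\mathbb B}\big\{\phi(\mathcal E)-6\mu\|\mathcal E\|_{\rm trnn}\big\}.$$
In both cases $\mathbb EZ\le\mu/\tilde d$. For $\phi_1$ this is Lemma 1. For $\phi_2$, apply Lemma 2 with $h=-6\mu\|\cdot\|_{\rm trnn}$ and then Lemma 1.

Taking $\mathcal E=0$ shows that $Z\ge0$. By Markov's inequality, $Z\le\mu$ with probability at least $1-1/\tilde d$. If $\|\mathcal E\|_\infty=1$, then $\|\mathcal E\|_{\rm trnn}\ge1$ by (2), so on this event
$$\phi(\mathcal E)\le6\mu\|\mathcal E\|_{\rm trnn}+\mu\le7\mu\|\mathcal E\|_{\rm trnn}.$$
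For arbitrary $\mathcal E\ne0$, apply this to $\mathcal E/\|\mathcal E\|_\infty$. Since $\phi_1$ is linear and $\phi_2$ is quadratic, we obtain (6) and (7), respectively. Both hold with probability at least $1-2/\tilde d$. ∎

### B. Proof of Lemma 4

Fix $k$, and write $\mathbf T=\mathbf T^*_{(k,s)}$, $\mathbf E=\mathbf E_{(k,s)}$ and $r=r_kr_{k+s}$. By cyclicity of the trace, each entry of $\mathbf T$ is $\operatorname{tr}(\mathbf U\mathbf V)$. Here $\mathbf U=\mathbf G^{(k)}_{i_k}\cdots\mathbf G^{(k+s-1)}_{i_{k+s-1}}$ has $r$ entries and depends only on the column, while $\mathbf V$ depends only on the row. Thus $\operatorname{rank}\mathbf T\le r$.

Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projectors onto the orthogonal complements of the column and row spaces of $\mathbf T$. Split $\mathbf E=\mathbf E'+\mathbf E''$, where
$$\mathbf E'=\mathbf P\mathbf E\mathbf Q,\qquad\mathbf E''=(\mathbf I-\mathbf P)\mathbf E+\mathbf P\mathbf E(\mathbf I-\mathbf Q).$$
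The matrix $\mathbf E''$ has rank at most $2r$ and is orthogonal to $\mathbf E'$, so $\|\mathbf E''\|_*\le\sqrt{2r}\,\|\mathcal E\|_F$. The matrices $\mathbf T$ and $\mathbf E'$ have orthogonal column spaces and orthogonal row spaces, so $\|\mathbf T+\mathbf E'\|_*=\|\mathbf T\|_*+\|\mathbf E'\|_*$. Therefore
$$\begin{aligned}\|\mathbf T\|_*+\|\mathbf E\|_*&\le\|\mathbf T+\mathbf E'\|_*+\|\mathbf E''\|_*\\&\le\|\mathbf T+\mathbf E\|_*+2\|\mathbf E''\|_*\le\|\mathbf T+\mathbf E\|_*+3\sqrt r\,\|\mathcal E\|_F.\end{aligned}$$
Multiply by $\alpha_k$ and sum over $k$. ∎

## Appendix D: Two Variants of Theorem 1

Neither remark is needed for the results above.

**Remark 2** (Absolute constants). Put $p=\log(6K_\xi^2)>1$. If $N\ge4K_\xi^2p^2\hat d\log\tilde d$, then Theorem 1 holds for all $\lambda\ge14\sigma\mu$.

Indeed, $x^2e^{-x/(2K_\xi)}\le16K_\xi^2/e^2$ for $x\ge0$, so A2 gives $\mathbb E[\xi_n^2e^{|\xi_n|/(2K_\xi)}]\le6K_\xi^2$. We have $\theta\le1/(2K_\xi p)$, so Jensen's inequality for the probability measure $\xi_n^2\,d\mathbb P$ gives
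$$\mathbb E[\xi_n^2e^{\theta|\xi_n|}]\le(6K_\xi^2)^{1/p}=e.$$
We may thus take $\zeta_n=\xi_n$ in the proof of Lemma 3, which replaces $14K_\xi$ by $7$ in (6).

**Remark 3** (Nonuniform sampling). Suppose that the positions have a common law $\pi$ with $\pi(x)\ge1/(\nu D)$ for all $x$. Suppose also that every row and column of every unfolding has probability at most $L/\hat d$.

Replace $\hat d$ by $\hat d/L$ in $\mu$, in $\theta$, in the proof of Lemma 1 and in the threshold for $N$. Replace $\|\mathcal E\|_F^2/D$ by $\sum_x\pi(x)\mathcal E(x)^2$ in $q_x$ and in (7). The same proof gives (4) with its right side multiplied by $\nu^2L$. For $K=2$, this recovers the bound of [7, Theorem 7] without its second term.

## References

[1] Y. Qiu, G. Zhou, Q. Zhao, and S. Xie, "Noisy tensor completion via low-rank tensor ring," arXiv:2203.08857, 2022.

[2] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Review*, vol. 51, 2009.

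[3] Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, "Tensor ring decomposition," arXiv:1606.05535, 2016.

[4] J. Yu, C. Li, Q. Zhao, and G. Zhou, "Tensor-ring nuclear norm minimization and application for visual data completion," in *Proc. ICASSP*, 2019.

[5] H. Huang, Y. Liu, J. Liu, and C. Zhu, "Provable tensor ring completion," *Signal Processing*, vol. 171, 2020.

[6] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: Optimal bounds with noise," *J. Mach. Learn. Res.*, vol. 13, pp. 1665–1697, 2012.

[7] O. Klopp, "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, vol. 20, pp. 282–303, 2014.

[8] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[9] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199, 2024.

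[10] J. Wang and R. K. W. Wong, "Low-rank distributional matrix completion," arXiv:2606.04176, 2026.

[11] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[12] S. A. van de Geer, "On non-asymptotic bounds for estimation in generalized linear models with highly correlated design," arXiv:0709.0844, 2007.

[13] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] B. Recht, "A simpler approach to matrix completion," *J. Mach. Learn. Res.*, vol. 12, pp. 3413–3430, 2011.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, pp. 839–860, 2003.

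[19] O. H. Madrid Padilla and S. Chatterjee, "Risk bounds for quantile trend filtering," arXiv:2007.07472, 2020.

[20] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[21] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, 2010.
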